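# How Large a Hopfield Network Fits in a Butterfly?

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest fully connected Hopfield network that can be embedded into an $N$-vertex butterfly is shown to have $(\sqrt5/2+o(1))\sqrt N$ neurons. Embedding is meant in the sense of Parberry and Tseng, which amounts to containment as a graph minor. Counting edges would allow about $\sqrt{2N}$ neurons, but the short cycles of the butterfly rule this out. The constant $\sqrt5/2$ also holds for the de Bruijn graph. For the shuffle-exchange graph and the cube-connected cycles the answer is $(1+o(1))\sqrt N$, which is asymptotically the most that any graph of degree 3 can hold. Embeddings that attain these asymptotic bounds can be found in deterministic polynomial time.

## 1 Introduction

How large a Hopfield network fits in a butterfly? A neuron may be connected to every other neuron, while a processor in a butterfly has at most four neighbors. Each neuron must therefore be spread over a connected set of processors. Parberry and Tseng [12] use embeddings of this kind to study the stable state problem. They call a class of graphs *pliable* if every graph can be embedded, in polynomial time, into a member of polynomial size. Their last theorem rests on the pliability of the butterfly, the cube-connected cycles, and the shuffle-exchange graph. The polynomials are left unspecified, and we ask how small they can be.

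In graph-theoretic terms, we want the *Hadwiger number* $\eta(H)$ of each host $H$, the largest $n$ for which the complete graph $K_n$ is a minor of $H$. Every $n$-vertex graph embeds into $H$ exactly when $n\le\eta(H)$. The best earlier bounds known to us are as follows.

For a host with $N$ vertices, counting edges gives $\eta^2\le(2+o(1))N$ in degree 4 and $\eta^2\le(1+o(1))N$ in degree 3 (see Wood [16, Lemma 2.2]). In the other direction, the butterfly and the cube-connected cycles contract onto a hypercube, so the hypercube minors of Kotlov [9] and of Chandran and Sivadasan [2] give $\eta^2=\Omega(N/\log N)$. Complete minors of order $\sqrt N$ are known in random regular graphs (Fountoulakis, Kühn, and Osthus [5]) and in expanders (Krivelevich and Nenadov [10]). Our hosts are not expanders, since their bisection width is $O(N/\log N)$ (see Leighton [11]). The related problem of embedding all graphs with a given number of edges has been studied for the hypercube by Benjamini, Kalifa, and Tzalik [1] and by Hogan et al. [7].

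We remove the logarithmic gap and determine the leading constants.

| Host with $N$ vertices | Counting bound on $\eta^2/N$ | Limit of $\eta^2/N$ |
|---|---|---|
| butterfly, de Bruijn | $2$ | $5/4$ |
| shuffle-exchange, cube-connected cycles | $1$ | $1$ |

The obstruction in the butterfly applies to every guest: a graph with $n$ vertices and $m$ edges needs a butterfly with at least $\frac85(m-2n)$ vertices.

Four sections follow. Section 2 fixes the definitions. Section 3 proves the lower bound on the size of the butterfly and constructs a sparse guest that meets it asymptotically. Section 4 gives two lemmas for assembling copies of a sparse guest into a complete graph. Section 5 applies them to the four hosts.

## 2 Background

The first subsection below concerns embeddings, and the second describes the two graphs from which our hosts are built. Graphs are simple and logarithms are to base 2.

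### 2.1 Embeddings and Hopfield Networks

An *embedding* of a guest $G$ into a host $H$ assigns to the vertices of $G$ disjoint nonempty connected sets of vertices of $H$, called *branch sets*, so that adjacent vertices receive adjacent sets. The definition in [12] also lets an edge become a path. This makes no difference, since the interior of the path can be added to the branch set at one end.

If $H$ is connected, the branch sets can be enlarged until they partition its $N$ vertices. At least $N-n$ edges then lie inside the $n$ branch sets, so an embedding of $K_n$ requires

$$\binom n2+N-n\le |E(H)|.\tag{1}$$

A Hopfield network [8] with weights $w_{uv}$ and thresholds $\theta_v$ gives a state $\sigma\in\{-1,1\}^n$ the energy $-\sum w_{uv}\sigma_u\sigma_v+\sum\theta_v\sigma_v$. An embedding transfers the network to the host as follows (compare [12] and Choi [3]). Put each weight on one edge between the corresponding branch sets, and each threshold on one vertex of its branch set. Give the edges inside branch sets a weight greater than $\sum|w_{uv}|+\sum|\theta_v|$, and set everything else to zero. A minimum-energy state of the host is then constant on each branch set and gives a minimum-energy state of the guest. Other stable states need not correspond, and we make no claim about them.

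### 2.2 Butterflies and Ladders

The *butterfly* $B_d$ and the *ladder* $\Lambda_d$ both have vertices $(x,i)$, where $x\in\{0,1\}^d$ is the *row* and $0\le i\le d$ is the *level*. Write $x^{(i)}$ for $x$ with bit $i$ flipped. The edges are divided into *stages* $i=1,\dots,d$. In both graphs, stage $i$ joins $(x,i-1)$ to $(x,i)$. In the butterfly it also joins $(x,i-1)$ to $(x^{(i)},i)$, and in the ladder it also joins $(x,i)$ to $(x^{(i)},i)$.

The edges of $B_d$ are partitioned into $d2^{d-1}$ four-cycles, each within one stage. We call these *squares*. A *box* is a copy of $B_2$ obtained by taking two consecutive stages and fixing the other $d-2$ bits. It has four inputs $I_{ab}$, four middle vertices $M_{ab}$, and four outputs $O_{ab}$. Its edges are $I_{ab}M_{a'b}$ and $M_{a'b}O_{a'b'}$, for all bits $a,b,a',b'$. Thus a box consists of four squares joined in a cycle at the middle vertices, which are opposite corners of each square.

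An *$L$-routing* of an $N$-vertex graph is a choice of a walk $\gamma(u,v)$ from $u$ to $v$ for every ordered pair, such that each walk has at most $L$ vertices and each vertex lies on at most $LN$ walks.

## 3 The Capacity of the Butterfly

A connection between two branch sets is wasted if they are already adjacent elsewhere. The short cycles of the butterfly force a fixed amount of such waste.

**Theorem 3.1** *If a graph with $n$ vertices and $m$ edges embeds into $B_d$, where $d\ge2$, then $m\le 2n+\frac58d2^d$.*

PROOF: Let $N=(d+1)2^d$. We may assume that the branch sets partition $B_d$, and that the guest $G$ has an edge for every adjacent pair of branch sets. Then $G$ is connected. Choose a spanning tree in each branch set, and let $n_j$ be the number of squares containing exactly $j$ tree edges. Then

$$n_0+n_1+n_2+n_3=d2^{d-1},\qquad n_1+2n_2+3n_3=N-n.\tag{2}$$

Call an edge *external* if it joins different branch sets. Map each external edge to the corresponding edge of $G$, and every other edge to zero. This defines a linear map over $\mathrm{GF}(2)$ from the cycle space of $B_d$ to that of $G$. It is onto, because the branch sets are connected. Since $G$ is simple, every cycle with at most two external edges lies in the kernel. In particular, the kernel contains the $n_2+n_3$ squares with at least two tree edges.

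Call a square *full* if it has three tree edges and *empty* if it has none. Give full squares charge $1$, empty squares charge $-1$, and other squares charge $0$. Each square passes half of its charge to each box that contains it. A box cannot have four full squares, since these would give 12 tree edges on 12 vertices. Hence a box receives at most $3/2$. Call it *heavy* if it receives more than $1/2$, and let $\kappa$ be the number of heavy boxes.

There are $(d-1)2^{d-2}$ boxes. The $2^d$ squares of the first and last stages lie in one box each, and all other squares lie in two. Therefore

$$n_3-n_0\le \kappa+(d-1)2^{d-3}+2^{d-1}.\tag{3}$$

A *ring* of a box is an 8-cycle formed by choosing, in each of its squares, one of the two paths between the middle vertices. Every heavy box has a ring with at most two external edges. If the box has three full squares, any ring will do. Otherwise it has two full squares and no empty one, and in each of the other two squares we choose a path that contains a tree edge. Fix one such ring in each heavy box.

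These $\kappa$ rings and the squares are linearly independent. The squares are edge-disjoint, so a nontrivial relation must involve a ring. Take a ring in the relation whose box starts at the earliest stage, and let $S$ be a square of that box in that stage. No other ring in the relation uses an edge of $S$. The sum therefore contains exactly two edges of $S$, whether or not $S$ is one of its terms, and so it is not zero.

The kernel thus has dimension at least $n_2+n_3+\kappa$, which gives

$$m-n+1\le 2d2^d-N+1-n_2-n_3-\kappa .$$

By (2), this is the same as

$$m\le 2n-2^{d+1}+d2^{d-1}+(n_3-n_0-\kappa).$$

The theorem now follows from (3). □

The constant $5/8$ cannot be lowered, as the next construction shows.

**Theorem 3.2** *For every even $k\ge2$ there is a graph with $3\cdot2^{k-2}$ vertices, $(5k-4)2^{k-3}$ edges, and degree at most $3k$ that embeds into $B_k$ so that every branch set contains a vertex of level $0$.*

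PROOF: Let $k=2h$. Write each row as $h$ two-bit digits $x_1,\dots,x_h$, and put $x_0=x_{h+1}=00$. *Round $j$* consists of the $4^{h-1}$ boxes on stages $2j-1$ and $2j$. Only these boxes are used in this proof.

Define the *type* of a vertex $(x,2j)$ to be $x_j\oplus x_{j+1}$. In each box of round $j$, change the subscripts as follows. Add $x_{j-1}$ to those of the inputs and $x_{j+1}$ to those of the outputs. For the middle vertices, add the first bit of $x_{j+1}$ to the first subscript and the second bit of $x_{j-1}$ to the second. The description of the edges is unchanged, and every input and output is now indexed by its type.

Divide each box into four connected *parts*:

$$X=\{I_{00},I_{10},M_{00},M_{10},O_{11}\},\qquad Y=\{I_{11},M_{11},O_{10}\},$$
$$W=\{I_{01},M_{01},O_{01}\},\qquad Z=\{O_{00}\}.$$

The five pairs $XY$, $XW$, $XZ$, $WZ$, $WY$ are adjacent, through the respective edges

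$$M_{10}O_{10},\quad M_{00}O_{01},\quad M_{00}O_{00},\quad M_{01}O_{00},\quad I_{11}M_{01}.$$

Call these pairs *contacts*. Discard the $Z$ parts of the last round. This leaves $(5h-2)4^{h-1}=(5k-4)2^{k-3}$ contacts.

Form branch sets by uniting parts that share a vertex. Comparing types shows that the output of a $W$ lies in a $W$ of the next round, the output of an $X$ lies in a $Y$, and the outputs of a $Y$ and of a $Z$ lie in $X$ parts. Hence each branch set has a *track*, consisting of one part from every round. The parts of a track are either all $W$, or alternately $X$ and $Y$. The only other parts of the branch set are $Z$ parts, one in round $j$ whenever the track has an $X$ in round $j+1$. There are $3\cdot4^{h-1}$ branch sets. Each meets level $0$ and has at most $6h=3k$ contacts. It remains to show that the contacts join distinct pairs of distinct branch sets.

Regard each vertex shared by two boxes as an arc from the earlier box to the later one. There is at most one directed path from a box $\beta$ to a box $\beta'$, because its arc at level $2j$ must agree with $\beta'$ in digits $1,\dots,j$ and with $\beta$ in the remaining digits. Each part before the last round has a *future*, the directed path that leaves by its output and follows the track of its branch set. Different parts of one box have futures with different first arcs, so these futures never meet again. In particular, the parts of a box belong to different branch sets. This also holds in the last round, where each branch set has just one part.

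Suppose that branch sets $P$ and $Q$ have contacts in two different boxes $\beta$ and $\beta'$, of rounds $i\le j$.

If $i<j$, assume without loss of generality that the part of $Q$ in $\beta'$ is not $Z$. Then the future of $Q$ from $\beta$ passes through $\beta'$. The future of $P$ from $\beta$ cannot also do so, and hence the part of $P$ in $\beta'$ is $Z$. Follow $Q$ from $\beta$ to $\beta'$ and leave by this $Z$. We arrive at the box of round $j+1$ on the track of $P$. The future of $P$ from $\beta$ reaches the same box with a different first arc, which is a contradiction.

If $i=j$, then $P$ and $Q$ each have two parts in round $i$. One of the two is a $Z$. The other precedes an $X$ on its track, so it is a $Y$. Each box has only one $Y$ and one $Z$, so the parts of $P$ and $Q$ in $\beta$ form the pair $YZ$. This pair is not a contact. □

## 4 Coloring and Linking

The guest of Theorem 3.2 has the right number of edges, but it is far from complete. We will color many copies of it so that all pairs of colors are adjacent, and then connect the vertices of each color. Wood [16] follows this two-step plan for Cartesian products. Here the coloring must waste almost no edges, and the connections must use almost none of the host.

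Call a vertex coloring *complete* if, for all colors $\alpha$ and $\alpha'$, including $\alpha=\alpha'$, some edge has ends colored $\alpha$ and $\alpha'$. The first lemma adapts a finite field construction that Wilson [15] used to reduce the index of a design. We give a full proof because we need an explicit bound on the number of copies.

**Lemma 4.1** *Let $F$ be a graph with $m$ edges, maximum degree $\Delta$, and no isolated vertices, and let $M\ge(2m)^{8\Delta+10}$. As $m\to\infty$, the disjoint union of $M$ copies of $F$ has a complete coloring with $t$ colors, where $t^2\ge(1-o(1))2mM$. It can be found in time polynomial in $M$.*

PROOF: Let $\lambda$ be the largest prime at most $2m$, and let $T=\sqrt{\lambda M}$. Let $Q$ be the power of $\lambda$ with $\lambda^2\le T/Q<\lambda^3$, and let $p$ be the largest prime at most $T/Q-\lambda$. By the prime number theorem, $(pQ)^2=(1-o(1))2mM$. For large $m$ we also have $2m\le p<\lambda^3$ and $Q>\lambda^{4\Delta+2}$. The colors will be the elements of $\mathbb Z_p\times\mathrm{GF}(Q)$.

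Identify the vertices of $F$ with distinct elements of $\mathbb Z_p$. Let $F'$ be the disjoint union of the images of $F$ under the $p(p-1)$ invertible affine maps of $\mathbb Z_p$. Each vertex $u$ of $F'$ then has a label $c(u)\in\mathbb Z_p$. Labels within one image are distinct, and each pair of distinct labels occurs on exactly $2m$ edges. Since $\lambda\le2m$, we can give each edge $uv$ a value $\delta(uv)\in\mathrm{GF}(\lambda)$ so that every pair of distinct labels occurs with every value.

Next choose distinct $\alpha_c\in\mathrm{GF}(Q)$, for $c\in\mathbb Z_p$, with the following property: for each $c$, any $\Delta$ or fewer of the elements $1/(\alpha_c-\alpha_{c'})$, $c'\ne c$, are linearly independent over $\mathrm{GF}(\lambda)$. This can be done greedily. A new element $x$ must differ from the earlier ones. It must avoid at most $(p\lambda)^\Delta$ relations in which it plays the role of $\alpha_c$, each with fewer than $\Delta$ solutions. It must also avoid at most $(p\lambda)^\Delta$ relations in which it plays the role of an $\alpha_{c'}$ with nonzero coefficient, each with at most one solution. This excludes at most $(\Delta+2)(p\lambda)^\Delta<Q$ values of $x$.

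Let $\varphi:\mathrm{GF}(Q)\to\mathrm{GF}(\lambda)$ be a nonzero linear functional. Choose $s_u\in\mathrm{GF}(Q)$ for the vertices of $F'$, one at a time, so that every edge $uv$ satisfies

$$\varphi\left(\frac{s_u-s_v}{\alpha_{c(u)}-\alpha_{c(v)}}\right)=\delta(uv).$$

This is possible because the earlier neighbors of $u$ prescribe the values of at most $\Delta$ linear functionals of $s_u$, and these functionals are independent by the choice of the $\alpha_c$.

Take one copy of $F'$ for each $(x,y)\in\mathrm{GF}(Q)\times\ker\varphi$, and give its vertex $u$ the color

$$\bigl(c(u),\ x+\alpha_{c(u)}y+s_u\bigr).$$

Consider colors $(c,\xi)$ and $(c',\xi')$ with $c\ne c'$. Choose an edge $uv$ with labels $c,c'$ and with $\delta(uv)=\varphi((\xi-\xi')/(\alpha_c-\alpha_{c'}))$, and put

$$y=\frac{\xi-\xi'-s_u+s_v}{\alpha_c-\alpha_{c'}},\qquad x=\xi-\alpha_cy-s_u .$$

Then $y\in\ker\varphi$, and in copy $(x,y)$ the edge $uv$ has the required colors.

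At most $pQ^2$ pairs of colors remain, those with $c=c'$. Spend one further copy of $F$ on each. The total number of copies of $F$ used is at most

$$p(p-1)Q^2/\lambda+pQ^2\le(p+\lambda)^2Q^2/\lambda\le M.$$

Color all remaining vertices arbitrarily. Every search above is over a set of size polynomial in $M$. □

The connections will run through a reserved part of the host. A *reserve of cell size $b$* consists of a vertex set $R$ and a partition of all the vertices into *cells* of size at most $b$, with two properties:

1. For each cell $C$, the set $C\cap R$ is nonempty and connected.
2. If cells $C$ and $C'$ are adjacent, then so are $C\cap R$ and $C'\cap R$.

A *port* is a vertex outside $R$ that has a neighbor in $R$ in its own cell. The next proof combines Valiant's random intermediate destinations [14] with Raghavan's pessimistic estimators [13].

**Lemma 4.2** *Suppose an $N$-vertex graph has an $L$-routing and a reserve $R$ of cell size $b$. Let disjoint connected sets outside $R$, called pieces, be given, each with at least $a$ ports, where $a\ge8bL^2\log(8N)$. For any coloring of the pieces there are disjoint connected sets, one for each color used, each containing all pieces of its color. They can be found from these data in polynomial time.*

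PROOF: Order the pieces of each color, and call each consecutive pair a *link*. There are fewer than $N$ links, and each piece is in at most two. A *route* for a link consists of ports $u,u'$ of its two pieces and an arbitrary vertex $w$. It *occupies* the at most $2L$ cells met by $\gamma(u,w)$ and $\gamma(u',w)$. The vertices of $R$ in these cells form a connected set adjacent to both pieces. It is therefore enough to choose a route for every link so that no cell is occupied by two routes.

Let $\mu_j(C)$ be the probability that a uniformly random route for link $j$ occupies cell $C$. Then

$$\sum_C\mu_j(C)\le2L,\qquad \sum_j\mu_j(C)\le\frac{2}{aN}\cdot bLN=\frac{2bL}{a}.$$

Put $\varepsilon=4bL^2/a$. Given a route for link $i$, let $X_{ij}=\varepsilon^{-1}\sum_C\mu_j(C)$, where the sum is over the cells that the route occupies. Let $x_{ij}$ be the mean of $X_{ij}$ over all routes for link $i$. The two inequalities give $0\le X_{ij}\le1$ and $\sum_i x_{ij}\le1$.

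We route the links one at a time, without increasing

$$\Psi=\sum_j\ \prod_{i\text{ routed}}(1+X_{ij})\prod_{i\text{ unrouted}}(1+2x_{ij}).$$

Initially $\Psi\le e^2N<8N$. Suppose link $i$ is next. Since $X\le\log(1+X)$ on $[0,1]$, the probability that a random route for it meets an occupied cell is at most

$$\varepsilon\sum_{h\text{ routed}}X_{hi}\le\varepsilon\log\Psi\le\varepsilon\log(8N)\le\tfrac12 .$$

Over the routes that avoid all occupied cells, the mean of $X_{ij}$ is therefore at most $2x_{ij}$ for every $j$. So one of these routes does not increase $\Psi$. It can be found by trying the at most $N^3$ possibilities. □

## 5 Embedding Results

All four hosts are handled by one lemma, which needs only that the host look locally like a butterfly or a ladder and have a good routing. Let $H_d$ be a sequence of graphs, where $H_d$ has $N$ vertices and $2^d\le N\le(d+1)2^d$. Put $\ell=\lfloor d^{1/6}\rfloor$. Call the sequence *butterfly-like* if the following hold for large $d$.

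1. $H_d$ has degree at most 4.
2. All but $o(N)$ of its vertices are covered by vertex-disjoint copies of $B_\ell$, called *blocks*.
3. $H_d$ has a $4d$-routing.

Call it *ladder-like* if the same holds with degree at most 3 and with $\Lambda_\ell$ in place of $B_\ell$. In either case a vertex at levels $1,\dots,\ell-1$ of a block already has full degree there, so all of its edges belong to the block.

**Lemma 5.1** *If $H_d$ is butterfly-like, then $\eta(H_d)^2=(5/4+o(1))N$. If it is ladder-like, then $\eta(H_d)^2=(1+o(1))N$. Given the blocks and the routing, an embedding of a complete graph of this asymptotic size can be found in time polynomial in $N$.*

PROOF: *Upper bounds.* The ladder-like case follows from (1). In the butterfly-like case, take an embedding of $K_n$ and delete the edges that belong to no block. There are $f=o(N)$ of these, since their ends are uncovered or lie at level $0$ or $\ell$ of a block. The branch sets break into at most $n+f$ connected fragments, and at least $\binom n2-f$ pairs of fragments remain adjacent. Applying Theorem 3.1 in each block gives

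$$\binom n2-f\le2(n+f)+\tfrac58N,$$

so $n^2\le(5/4+o(1))N$.

*The small guest.* For the construction, put $s=\lceil\ell^{1/4}\rceil$, and let $k$ be the largest even integer at most $\ell-s^3-2s-2$. Then $k=(1-o(1))\ell$. In the butterfly-like case let $F$ be the graph of Theorem 3.2, and put $\rho=5/8$. In the ladder-like case let $F$ be the $k$-dimensional hypercube, embedded into $\Lambda_k$ with the rows as branch sets, and put $\rho=1/2$. In each branch set choose a vertex of level $0$, called its *root*.

Give each vertex $v$ of $F$ a *direction* $\chi(v)\in\{1,\dots,s\}$, always choosing a direction least common among its earlier neighbors. At most a $1/s$ fraction of the edges have ends of equal direction. Delete these edges, and then any isolated vertices. Now $F$ has $m=(\rho-o(1))k2^k$ edges and degree at most $3k$.

*The reserve.* Call the first $s$ bits of a row of a block its *head*, and the last $s$ bits its *tail*. The *core* of a block consists of the vertices at levels $s+1,\dots,\ell-s-1$ whose head and tail are both nonzero. Let $R$ be the set of host vertices outside the cores. Two vertices of a block are in the same cell if their rows agree outside the head and tail. Each uncovered vertex is a cell by itself. Cells have size at most $b=(\ell+1)4^s$.

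We check the two properties of a reserve. Within a cell of a block, the vertices at levels $0,\dots,s$ with a given tail form a connected set. So do the vertices at levels $\ell-s,\dots,\ell$ with a given head. The rows with zero head join all sets of the first kind to one set of the second kind. The rows with zero tail join all sets of the second kind to one set of the first kind. These sets and rows make up the part of the cell in $R$, which is therefore connected.

Now take an edge between two cells that has an end in a core. It is an edge of a block, and it changes a bit outside the head and tail. Setting the head to zero at both ends gives an edge within $R$ between the same two cells. So $R$ is a reserve.

*The pieces.* Divide stages $s+2,\dots,s+1+s^3$ of each block into $s$ groups of $s^2$ stages, and let $y_1,\dots,y_s$ denote the corresponding groups of bits. The next $k$ stages will hold $F$. Each way of fixing the bits outside these $k$ stages, with nonzero head and tail, gives a copy of $B_k$ or $\Lambda_k$ in the core. Embed $F$ into every such copy in the same way. The number of copies in the whole host is

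$$(1-o(1))\frac{N}{(\ell+1)2^\ell}\,(1-2^{-s})^2\,2^{\ell-k}=(1-o(1))\frac{N}{k2^k}.\tag{4}$$

A *family* is a set of $q=2^{s^3}$ copies in one block that differ only in $y_1,\dots,y_s$.

Extend each branch set back along the row of its root as far as level $s+1$ of the block. The extended sets remain disjoint. Within each family, unite the extended branch sets of a vertex $v$ whose copies differ only in $y_{\chi(v)}$. These unions are the pieces. Each is connected, because the stages of group $\chi(v)$ join its $2^{s^2}$ root rows. Each has a port at level $s+1$ in every one of these rows. Since $s\ge d^{1/25}$ for large $d$, we have $2^{s^2}\ge8b(4d)^2\log(8N)$, as Lemma 4.2 requires.

*The colors.* Collect the families into $M$ batches of $q$ families each, discarding fewer than $q$ families. By (4), $M\ge2^{d-O(\ell)}$ and

$$Mq^2=(1-o(1))\frac{N}{k2^k}.$$

The number of copies required by Lemma 4.1 is only $2^{O(\ell^2)}$. That lemma therefore gives colorings $c_1,\dots,c_M$ of $F$ that together form a complete coloring with $t$ colors, where $t^2\ge(1-o(1))2mM$.

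Index the families in each batch by $w\in\mathrm{GF}(q)$. Identify bit strings of length $s^3$ with elements of $\mathrm{GF}(q)$ by means of a basis, and regard $y_i$ as the string that is zero outside group $i$. The copies in a family are then indexed by $y=y_1+\dots+y_s$. Fix distinct $\beta_1,\dots,\beta_s\in\mathrm{GF}(q)$. The piece containing the branch set of $v$ in copy $y$ of family $w$ of batch $g$ receives the color

$$\Bigl(c_g(v),\ \ w+\sum_{i=1}^s(\beta_i-\beta_{\chi(v)})y_i\Bigr).$$

This is well defined, since it does not depend on $y_{\chi(v)}$.

Any two distinct colors $(\alpha,\xi)$ and $(\alpha',\xi')$ occur on adjacent pieces. To see this, choose $g$ and an edge $vv'$ of $F$ with $c_g(v)=\alpha$ and $c_g(v')=\alpha'$. In copy $y$, the second coordinates of the colors of $v$ and $v'$ differ by $(\beta_{\chi(v')}-\beta_{\chi(v)})y$. Since $\chi(v)\ne\chi(v')$, we can choose $y$ to make this difference $\xi-\xi'$. We then choose $w$ so that the second coordinate for $v$ is $\xi$.

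Lemma 4.2 now gives an embedding of $K_{tq}$, and

$$(tq)^2\ge(1-o(1))\,2mMq^2=(2\rho-o(1))N.$$

Every step takes time polynomial in $N$. □

We can now treat the hosts in turn. In each of the following theorems $N$ is the number of host vertices, and an embedding of the stated asymptotic size can be found in deterministic time polynomial in $N$.

**Theorem 5.2** *The largest complete graph that embeds into the butterfly has $(\sqrt5/2+o(1))\sqrt N$ vertices.*

PROOF: We verify that $B_d$ is butterfly-like. Divide the levels into runs of $\ell+1$, leaving at most $\ell$ levels over. Each run is a disjoint union of copies of $B_\ell$.

To route from $(x,i)$ to $(y,j)$, follow row $x$ to level $0$, cross to $(y,d)$ correcting one bit per stage, and follow row $y$ to level $j$. Each of the three segments has at most $d+1$ vertices, and contains a given vertex for at most $(d+1)N$ pairs. This is a $4d$-routing for $d\ge3$. □

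The *cube-connected cycles* has vertices $(x,i)$ with $x\in\{0,1\}^d$ and $1\le i\le d$. The vertices of each row form a cycle in the order of their levels, and $(x,i)$ is also joined to $(x^{(i)},i)$.

**Theorem 5.3** *The largest complete graph that embeds into the cube-connected cycles has $(1+o(1))\sqrt N$ vertices.*

PROOF: Each run of $\ell+1$ consecutive levels is covered by disjoint copies of $\Lambda_\ell$. Route as in Theorem 5.2, crossing from level $1$ to level $d$. The first and last segments each have at most $d$ vertices, and each contains a given vertex for at most $dN$ pairs. For the middle segment the bounds are $2d$ and $2dN$. So these graphs are ladder-like. □

The last two hosts have vertex set $\{0,1\}^d$. Let $\pi(u_1u_2\cdots u_d)=u_2\cdots u_du_1$. The *shuffle-exchange graph* joins $u$ to $\pi u$ and to $u^{(d)}$. The *de Bruijn graph* joins $u$ to $\pi u$ and to $(\pi u)^{(d)}$. Loops and repeated edges are dropped.

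These graphs have no levels, so the blocks are harder to find. We recover levels from the phase of a Fourier coefficient. This is the complex plane diagram of Hoey and Leiserson [6], taken at a higher frequency. We also use the following form of a theorem of Erdős [4]. If $a_1,\dots,a_r$ are real numbers of absolute value at least $1/2$, then the sum of a uniformly random subset of them lies in any given open interval of length $1/2$ with probability at most $2^{-r}\binom r{\lfloor r/2\rfloor}=O(r^{-1/2})$.

**Theorem 5.4** *The largest complete graph that embeds into the shuffle-exchange graph has $(1+o(1))\sqrt N$ vertices. For the de Bruijn graph it has $(\sqrt5/2+o(1))\sqrt N$ vertices.*

PROOF: We show that the first is ladder-like and the second is butterfly-like. Route from $u$ to $v$ by shifting in the bits of $v$ one at a time. The walk has at most $2d+1$ positions, counting a position for each exchange whether or not it is needed. For uniformly random $(u,v)$, the string in each position is uniformly distributed. So this is a $4d$-routing.

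For each $w\in\{0,1\}^{d-\ell}$, the map

$$(x,i)\mapsto\pi^i(xw),\qquad x\in\{0,1\}^\ell,\quad 0\le i\le\ell,$$

takes the edges of $\Lambda_\ell$ to shuffle-exchange edges, and the edges of $B_\ell$ to de Bruijn edges, wherever it is injective. We must choose strings $w$ so that these maps are injective and have disjoint images that cover almost everything.

Let

$$\theta=\frac{2\mathrm{pi}}{d}\left\lfloor\frac d{\ell+1}\right\rfloor,\qquad \omega=e^{\sqrt{-1}\,\theta},\qquad z(u)=\sum_{j=1}^du_j\omega^{-j},$$

where $\mathrm{pi}=3.14\ldots$. Since $\omega^d=1$, we have $z(\pi u)=\omega z(u)$. For $0\le i\le\ell$, let $S_i$ be the open sector of the complex plane between the arguments $i\theta$ and $(i+1)\theta$. These sectors are disjoint.

Call $w$ *good* if $z(0^\ell w)$ lies in $S_0$, at distance more than $\ell$ from both lines that bound $S_0$. Changing $\ell$ bits moves $z$ by at most $\ell$. So if $w$ is good, then $z(\pi^i(xw))\in S_i$ for all $x$ and $i$. The string $\pi^i(xw)$ thus determines $i$, and hence $x$ and $w$. The good strings therefore give disjoint blocks.

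Suppose $z(u)$ is at distance more than $7\ell$ from each of the lines $\mathbb R\omega^i$, $0\le i\le\ell+1$. The sector left over after $S_\ell$ has angle less than $7\ell/d$, and $|z(u)|\le d$, so $z(u)$ does not lie in it. Hence $z(u)\in S_i$ for some $i$. Write $u=\pi^i(xw)$. Then $z(0^\ell w)$ lies in $S_0$ at distance more than $6\ell$ from both bounding lines. So $w$ is good and $u$ is covered. The margin between $\ell$ and $6\ell$ also means that the blocks can be selected using approximate values of $z$.

Finally, let $u$ be uniformly random. The signed distance from $z(u)$ to the line $\mathbb R\omega^i$ is $\sum_ju_ja_j$, where $a_j=\operatorname{Im}\omega^{-i-j}$. For large $d$ we have $\omega^2\ne1$, so $\sum_ja_j^2=d/2$. It follows that at least $d/3$ of the $a_j$ have absolute value at least $1/2$. Condition on the bits in the other positions and apply the theorem of Erdős. The distance is at most $7\ell$ with probability $O(\ell/\sqrt d)$. Summing over the $\ell+2$ lines, the fraction of uncovered vertices is $O(\ell^2/\sqrt d)=o(1)$. □

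## Conclusion

How large a Hopfield network fits in a butterfly? If the network is fully connected and is embedded in the manner of Parberry and Tseng, then $N$ processors hold asymptotically $\sqrt{5N}/2$ neurons, and no more. The shuffle-exchange graph and the cube-connected cycles hold asymptotically $\sqrt N$, as many as a degree-3 host designed for the purpose. A butterfly filled to capacity with $n$ neurons uses about $4n^2/5$ processors and $8n^2/5$ wires, while the degree-3 hosts use about $n^2$ processors and $3n^2/2$ wires. Our error terms tend to zero slowly, and the constructions say little about hosts of practical size. We do not know the corresponding constant for the dual of the knight's graph.
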